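# Two-Subspace Clustering in Linear Time with Singly Exponential Dependence on the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that fits two $k$-dimensional subspaces to the rows of an arbitrary real $n\times d$ matrix, with sum of squared distances at most $1+\epsilon$ times the optimum. It uses an expected $(M+d)\,\mathrm{poly}(k/\epsilon)+2^{\mathrm{poly}(k/\epsilon)}n$ arithmetic operations, where $M$ is the number of nonzero entries. This bound does not depend on the magnitude or precision of the entries, although the problem has no small coresets. The same method handles two-component mixed regression and real phase retrieval. It also shows that $(2/\epsilon)^{\mathrm{poly}(d)}$ points witness, up to a factor $1+\epsilon$, the radius needed to cover a point set by two cylinders. Under the Exponential Time Hypothesis, exponential dependence on $k$ is necessary for two subspaces, and dependence $2^{o(k^r)}$ is impossible for $8r+2$ subspaces.

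## 1 Introduction

Let $A$ be an $n\times d$ real matrix with rows $a_1,\dots,a_n$ and $M$ nonzero entries. The *projective clustering* problem asks for linear subspaces $F_1,\dots,F_j$, each of dimension at most $k$, that minimize
$$\sum_{i=1}^n \min_{1\le c\le j} d(a_i,F_c)^2 .$$
For $j=1$ this is low-rank approximation. Deshpande and Vempala showed that adaptive sampling solves that case to relative error in linear time.

**Theorem 1 ([8, Theorem 9]).** *Given $A$, $K$ and $\epsilon$, one can pick $\mathrm{poly}(K/\epsilon)$ rows of $A$ in time $(M+n+d)\,\mathrm{poly}(K/\epsilon)$ so that, with probability at least $3/4$, their span contains a subspace $V_0$ of dimension at most $K$ with*
$$\|A-\pi_{V_0}(A)\|_F^2\le(1+\epsilon)\|A-A_K\|_F^2 .$$

For $j\ge2$, the same paper, improving on [7], obtains a $(1+\epsilon)$-approximation in time $d(n/\epsilon)^{O(jk^2/\epsilon+jk^2\log k)}$. Thus a second subspace moves $k$ and $1/\epsilon$ into the exponent of $n$. This does not happen for clustering with $j$ *points*, which takes time $2^{\mathrm{poly}(j/\epsilon)}nd$ [15].

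The usual way to reach linear time is a coreset, and that route is closed here. Har-Peled [11] showed that small coresets do not exist even for two planes in $\mathbb R^3$ (see also [10]). He gave a separate near-linear algorithm for covering by two slabs in $\mathbb R^3$. Later work [9, 18, 10, 17] assumes integer coordinates bounded by $\Delta$, and obtains coresets whose size has a factor such as $(\log\Delta)^{O(jk)}$. This gives near-linear time when $\Delta$ is polynomially bounded, but in general it raises the precision of the input to a power that grows with $k$. Bentert et al. [3] recently asked whether projective clustering has a fixed-parameter approximation algorithm, even with a ratio and a running time that depend arbitrarily on $j$ and $d$.

Can two subspaces be fitted to arbitrary real data in linear time, with the singly exponential overhead familiar from point clustering? And does a small witness of some kind survive the absence of coresets?

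### 1.1 Our Results

The answer to both questions is yes. Throughout, $0<\epsilon\le1$. Running times of algorithms count operations on real numbers, including square roots.

**Theorem 2.** *There is an algorithm for projective clustering with $j=2$ that, with probability at least $3/4$, returns a solution of cost at most $1+\epsilon$ times the optimum. Its expected running time is*
$$(M+d)\,\mathrm{poly}(k/\epsilon)+2^{\mathrm{poly}(k/\epsilon)}\,n .$$
*The same holds for two affine subspaces.*

We derive this from a result on regression in which every term may choose between two residuals.

**Theorem 3.** *Let $L_i,L_i':\mathbb R^D\to\mathbb R^{D+1}$ be affine maps, for $i=1,\dots,n$. In expected time $(2/\epsilon)^{\mathrm{poly}(D)}n$ one can find, with probability at least $3/4$, a $(1+\epsilon)$-approximate minimizer of*
$$\sum_{i=1}^n\min\{\|L_i(h)\|^2,\ \|L'_i(h)\|^2\}.$$

Two-component mixed regression is the case $h=(w,w')$ with residuals $a_i\cdot w-b_i$ and $a_i\cdot w'-b_i$. Real phase retrieval with the amplitude loss is the case of residuals $a_i\cdot h\pm b_i$. Neither needs any assumption on the data.

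For a finite set $X\subset\mathbb R^d$, let $\mathrm{rad}_j(X)$ be the least $r$ such that $X$ lies within distance $r$ of a union of $j$ linear subspaces of dimension $k$.

**Theorem 4.** *For $1\le k<d$, every finite $X\subset\mathbb R^d$ has a subset $S$ of at most $(2/\epsilon)^{\mathrm{poly}(d)}$ points with $\mathrm{rad}_2(X)\le(1+\epsilon)\,\mathrm{rad}_2(S)$.*

This is consistent with [11]. A coreset must extend *every* cover of $S$ to $X$, while Theorem 4 says only that *some* cover of $X$ is almost as thin.

Our lower bounds (Theorem 15) delimit these results. Under the Exponential Time Hypothesis (ETH), the dependence on $k$ cannot be $2^{o(k)}$ for two subspaces, and it cannot be $2^{o(k^r)}$ for $8r+2$ subspaces. So no single polynomial in the exponent serves all values of $j$. Our upper bounds are for two subspaces only.

The algorithm has two stages. Sampling easily finds a solution that is near-optimal after a few points are discarded. By reweighting, as in Clarkson's algorithm [5] with the large multiplier of [2], we collect many such solutions so that each point is rarely discarded. The new step, in Section 2, merges them into one solution that discards nothing. It does so by adaptive sampling among the *solutions*.

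**Notation.** We write $\pi_V(A)$ for the row-wise projection of $A$ onto $V$, and $A_K$ for a best rank-$K$ approximation. A *slab* is a set $\{h:|\ell(h)|\le\tau\}$, where $\ell$ is a real affine function and $\tau\ge0$. Finite sets may have repeated elements.

We use Helly's theorem and the following facts about a set system of VC dimension $v$ with a probability distribution on its ground set.

- A sample of size $O((v+\log(1/\eta))/\xi^2)$ estimates the measure of every range within $\xi$, with probability at least $1-\eta$ [16].
- Some $O((v/\eta)\log(2/\eta))$ elements meet every range of measure greater than $\eta$ [13].
- There are at most $e(v+1)(2e/\xi)^v$ ranges whose pairwise symmetric differences have measure greater than $\xi$ [12].

Finally, $N$ affine functions on $\mathbb R^D$ have at most $(2N+1)^D$ sign patterns, which can be listed in time $(2N)^{O(D)}$.

## 2 Sampling Techniques

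Fix a finite set $H\subset\mathbb R^D$. A *window* is a nonempty subset of $H$. We seek one point that lies, up to a small dilation, in every union of two slabs that covers nearly all of $H$.

For example, let $H=\{(2^s,2^{-s}):1\le s\le N\}$. The slabs $|h_1|\le2^{a-1}$ and $|h_2|\le2^{-a-1}$ cover everything except the point with $s=a$. Hence no point of $H$ will do. The origin works, although it lies outside the convex hull of $H$.

In this section $0<\gamma\le1/2$, and
$$\beta=\frac\gamma3,\qquad \theta=\frac{\beta^{D+2}}{4(D+2)!},\qquad \delta=\frac1{4(D+1)} .$$

### 2.1 Extended Hulls

For a finite nonempty $S\subset\mathbb R^D$, define the polytope
$$[S]=\Big\{\sum_{h\in S}\lambda_hh:\ \sum_h\lambda_h=1,\ \sum_h|\lambda_h|\le1+\gamma\Big\}.$$
Every affine $\ell$ satisfies $\max_{[S]}|\ell|\le(1+\gamma)\max_S|\ell|$.

A window $W$ *refutes* a nonempty list of points $P$ if some affine $\varphi$ satisfies $\beta\le\varphi\le1$ on $P$ and $|\varphi|\le\theta$ on $W$. Every subwindow of $W$ then refutes $P$ as well.

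**Lemma 5.** *If $[P]\cap[S]=\emptyset$, there is an affine $\psi$ with $\beta\le\psi\le1$ on $S$ such that, for every $v\ge\beta$, any window contained in $\{v\le\psi\le v+\theta\beta\}$ refutes $P$.*

*Proof.* Choose $\psi$ positive on $[S]$ and negative on $[P]$, scaled so that $\max_S\psi=1$. For $h,h'\in S$, the point $h+\frac\gamma2(h-h')$ lies in $[S]$. Therefore $\min_S\psi\ge\gamma/(2+\gamma)\ge\beta$. In the same way, $\min_P|\psi|\ge\beta\max_P|\psi|$. Now take $\varphi=(v-\psi)/(v+\max_P|\psi|)$. $\square$

A list cannot be refuted and then extended many times.

**Lemma 6.** *Let $W_1\supseteq\dots\supseteq W_r$ be windows and $p_1,\dots,p_r$ points. Suppose that $W_a$ refutes $(p_1,\dots,p_a)$ for each $a$, and that $p_b\in[W_a]$ whenever $b>a$. Then $r\le D+1$.*

*Proof.* Otherwise we may assume $r=D+2$. Let $\varphi_a$ be the refuting functions. The matrix $(\varphi_a(p_b))$ has rank at most $D+1$. Its entries have absolute value at most $1$, its diagonal entries are at least $\beta$, and those above the diagonal have absolute value at most $2\theta$. Every permutation other than the identity uses an entry above the diagonal. So the determinant is at least $\beta^{D+2}-2\theta(D+2)!>0$, a contradiction. $\square$

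### 2.2 Peeling and Shrinking

The next lemma uses standard devices. See [1, 4] for related peeling arguments.

**Lemma 7.** *Let $W$ be a window and $0<\sigma\le1$. There are subwindows $\mathrm{peel}(W)$ and $\mathrm{shrink}_\sigma(W)$, containing at least fractions $1/2$ and $(\sigma/(3(D+1)^2))^{D+1}$ of $W$, such that the following hold for every vector-valued affine map $L$ and every $\tau\ge0$.*

1. *If $\|L\|\le\tau$ on at least a $1-2\delta$ fraction of $W$, then $\|L\|\le(D+1)\tau$ throughout $\mathrm{peel}(W)$.*
2. *If $\|L\|\le(D+1)\tau$ throughout $W$, then $\|L(h)-L(h')\|\le\sigma\tau$ for all $h,h'\in\mathrm{shrink}_\sigma(W)$.*

*Proof.* Call a subset of a window a *base* if it spans a simplex of maximum volume in the affine hull of the window. A base has at most $D+1$ points. By Cramer's rule, every point of the window has barycentric coordinates in $[-1,1]$ with respect to it.

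To form $\mathrm{peel}(W)$, remove a base of the remaining points $q=\lfloor2\delta|W|\rfloor$ times. This removes at most $|W|/2$ points. The removed bases and a base of the remainder are $q+1$ disjoint sets. So $\|L\|\le\tau$ on all of one of them, which gives (1).

For (2), partition $W$ by a grid of mesh $\sigma/(D+1)^2$ in the barycentric coordinates of a base, and keep the largest cell. $\square$

### 2.3 Adaptive Sampling of Windows

A triple $(\ell,\ell',\tau)$ *covers* a window if $\min\{|\ell|,|\ell'|\}\le\tau$ on at least a $1-\delta$ fraction of it. The following proposition is the main step.

**Proposition 8.** *For every window $G$ there are a point $z\in[G]$ and $\mathrm{poly}(D)$ nested subwindows, called test windows, with the following properties. The smallest test window $G'$ contains at least a $(\gamma/2)^{\mathrm{poly}(D)}$ fraction of $G$. If $(\ell,\ell',\tau)$ covers every test window, then at least one of these holds:*

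*(a) one of $|\ell|,|\ell'|$ is at most $(1+\gamma)\tau$ throughout $G'$;*

*(b) both $|\ell(z)|$ and $|\ell'(z)|$ are at most $(1+\gamma)^{D+1}\tau$.*

*Proof.* We construct random windows $G=H_1\supseteq H_2\supseteq\dots\supseteq H_{m+1}$, with $m$ fixed below. In round $t$ we first choose a multiset $Y_t$ of $y=O(D/\delta^2)$ points of $H_t$ that estimates the fraction of $H_t$ in every slab within $\delta/4$. A subset of $Y_t$ is *large* if it has at least $\delta y/2$ elements. A nonempty list $P$ is *safe* in round $t$ if $[P]$ meets $[S]$ for every large $S\subseteq Y_t$.

*Tracked lists.* For every tuple of slabs $(C_1,\dots,C_{D+1})$ we maintain lists $P_1,\dots,P_{D+1}$, initially empty. In round $t$, all lists are updated from their values at the start of the round. If $P_r$ is empty or refuted by $H_t$, we append to it the lexicographically least point of
$$[P_{r-1}]\cap[C_r\cap Y_t],$$
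provided this set is nonempty. Here $[P_0]=\mathbb R^D$ and $[\emptyset]=\emptyset$.

By Lemma 6, no list ever has more than $D+2$ points. The lists depend on the slabs only through their intersections with the samples drawn so far. Hence, at any time, the number of distinct lists is at most
$$N=(D+1)(my+1)^{2(D+1)^2}.$$

*The next window.* Consider each nonempty list $P$ that is present at the start of round $t$ and is not safe. Choose a large $S$ with $[P]\cap[S]=\emptyset$, and let $\psi_P$ be given by Lemma 5. Divide $[\beta,1]$ into $\lceil1/(\theta\beta)\rceil$ intervals of length at most $\theta\beta$. Together with the two outer rays, they partition $\mathbb R$.

Put two points of $H_t$ in the same class if every $\psi_P$ maps them to the same part, and they agree on membership in $\mathrm{peel}(H_t)$. By the bound on sign patterns, the number of classes is at most $J=(N/(\theta\beta))^{O(D)}$. Pick a uniformly random point of $H_t$, and let $H_{t+1}$ be its class. Call round $t$ *regular* if $H_{t+1}\subseteq\mathrm{peel}(H_t)$.

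Let $u=\lceil(4/\delta)\ln(8mN)\rceil$. Since $\ln N=O(D^2\log(mD))$, we can fix $m=\mathrm{poly}(D)$ with
$$m/4>(D+1)(D+2)(u+1).$$
Each of the following events fails with probability at most $1/8$.

1. *In every round, $|H_{t+1}|\ge|H_t|/(8mJ)$.* Indeed, the smaller classes have total probability at most $1/(8m)$ in each round.
2. *At least $m/4$ rounds are regular.* Each round is regular with conditional probability at least $1/2$, and Azuma's inequality applies.
3. *No list is present, unsafe and unrefuted in more than $u$ rounds.* In such a round, the slab $\{\beta\le\psi_P\le1\}$ contains a large set, and so contains at least a $\delta/4$ fraction of $H_t$. By Lemma 5, $H_{t+1}$ refutes $P$ with conditional probability at least $\delta/4$. Refutation is permanent. Conditioning on the history when each list first appears, and summing over the at most $mN$ lists, gives failure probability at most $mN(1-\delta/4)^u\le1/8$.

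Fix an outcome in which all three events hold.

*The point $z$.* Call a slab $C$ *persistent* if $C\cap Y_t$ is large in every regular round. Fix a tuple of $D+1$ persistent slabs. Let $b_r$ count the regular rounds at whose start $P_r$ is empty or unsafe, and put $b_0=0$.

Consider a round counted by $b_r$. The case that $P_r$ is nonempty and unrefuted occurs at most $u$ times for each of its at most $D+2$ values. In the other case, $P_r$ is empty or refuted. Then it receives a new point, unless the round is also counted by $b_{r-1}$. Therefore
$$b_r\le b_{r-1}+(D+2)(u+1).$$
It follows that $b_{D+1}<m/4$, so $P_{D+1}$ is eventually nonempty.

For a slab $C$, let $X_C$ be the set of affine combinations of $C\cap(Y_1\cup\dots\cup Y_m)$ whose coefficients have absolute sum at most $(1+\gamma)^{D+1}$. By the update rule, every point of $P_{D+1}$ belongs to $[G]\cap X_{C_1}\cap\dots\cap X_{C_{D+1}}$. So any $D+1$ of the finitely many convex sets $[G]\cap X_C$, with $C$ persistent, have a common point. By Helly's theorem they all contain some $z$. In particular,
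$$|\ell(z)|\le(1+\gamma)^{D+1}\tau\quad\text{for every persistent slab }\{|\ell|\le\tau\}.\tag{1}$$

*The test windows.* These are $H_1,\dots,H_m$, together with
$$W=\mathrm{shrink}_\gamma(H_{m+1}),\qquad G'=\mathrm{shrink}_\gamma(\mathrm{peel}(W)).$$
The bound on $|G'|$ follows from event 1 and Lemma 7.

Suppose $(\ell,\ell',\tau)$ covers them all. If both slabs are persistent, (1) gives (b). Otherwise one of them, say that of $\ell'$, contains less than a $\delta$ fraction of $H_t$ in some regular round. The slab of $\ell$ then contains at least a $1-2\delta$ fraction. Hence $|\ell|\le(D+1)\tau$ on $\mathrm{peel}(H_t)\supseteq H_{m+1}$, and $\ell$ varies by at most $\gamma\tau$ on $W$.

If $|\ell|\le\tau$ somewhere on $W$, then (a) holds for $\ell$. If not, then $|\ell'|\le\tau$ on at least a $1-\delta$ fraction of both $W$ and $G'$. By Lemma 7, $\ell'$ varies by at most $\gamma\tau$ on $G'$, and (a) holds for $\ell'$. $\square$

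### 2.4 Merging via Adaptive Sampling

We now reconcile the two alternatives of Proposition 8. We allow an extra step, which the algorithm will need. A *refinement rule* with parameter $c_0$ takes a window and the test windows produced so far, and returns a subwindow containing at least a $c_0$ fraction of it.

**Theorem 9.** *Given $H$, $\epsilon$ and a refinement rule, there is a procedure that produces a family $\mathcal W$ of $\mathrm{poly}(D)$ test windows, a window $H^*$ and a point $z\in[H^*]$ such that:*

1. *$H^*$ is the output of the last call to the rule, and that call is given all of $\mathcal W$.*
2. *$H^*$ and all members of $\mathcal W$ contain at least a fraction $c_0^{D+2}(\epsilon/2)^{\mathrm{poly}(D)}$ of $H$.*
3. *If $L,L'$ are vector-valued affine maps with $\min\{\|L\|,\|L'\|\}\le\tau$ on at least a $1-\delta$ fraction of every $W\in\mathcal W$, then*
$$\min\{\|L(z)\|,\|L'(z)\|\}\le(1+\epsilon)\tau .$$

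*The procedure makes at most $D+2$ calls to the rule, and otherwise takes expected time $(2|H|/\epsilon)^{\mathrm{poly}(D)}$.*

*Proof.* Let $\gamma=\epsilon/(2(D+2))$ and $G_0=H$. In phase $a=1,2,\dots$, apply Proposition 8 to $G_{a-1}$. This gives a point $z_a$ and a smallest test window $G'$. Add all the new test windows to $\mathcal W$, and refine $G'$ to $H^*$.

If $[z_1,\dots,z_a]$ meets $[H^*]$, output a common point $z$. Otherwise, by Lemma 5 and pigeonholing, some $G_a\subseteq H^*$ with $|G_a|\ge\theta\beta|H^*|/2$ refutes $(z_1,\dots,z_a)$. Continue with this window. By Lemma 6 there are at most $D+2$ phases, which proves (1) and (2).

For (3), first let the maps be scalar. If alternative (a) holds in some phase, one of the functions is bounded by $(1+\gamma)\tau$ on the final $H^*$. It is then bounded by $(1+\gamma)^2\tau$ at $z$. Otherwise (b) holds in every phase, and both functions are bounded by $(1+\gamma)^{D+2}\tau\le(1+\epsilon)\tau$ at $z$. For vector-valued maps, apply this to $v\cdot L$ and $v'\cdot L'$, where $v,v'$ are unit vectors with $v\cdot L(z)=\|L(z)\|$ and $v'\cdot L'(z)=\|L'(z)\|$.

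As for the running time, the tracked lists are enumerated through the intersections of slabs with the samples. Each $Y_t$ has $2^{\mathrm{poly}(D)}$ subsets. Every vertex of $[S]$ or $X_C$ is a combination of at most two generating points. So all tests, separations and intersections reduce to linear programs in $O(D)$ variables, which can be solved by enumeration within the stated time. The accuracy of $Y_t$ and the three events in Proposition 8 can be checked, and we resample until they hold. $\square$

## 3 Two-subspace clustering with multiplicative error

To use Theorem 9 we need to express distances to a subspace by affine maps of a parameter.

**Lemma 10.** *Let $V\subseteq\mathbb R^d$ be a subspace of dimension $v\ge k$, and let $\epsilon\le1/2$. One can list $(2/\epsilon)^{\mathrm{poly}(v)}$ subspaces $F_0\subseteq V$ of dimension $k$, called charts, with the following properties. Let $P_0$ be the orthogonal projector onto $F_0$. For a linear map $Z:F_0\to V$, put $L_x(Z)=x-ZP_0x$.*

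1. *For all $Z$ and all $x\in\mathbb R^d$, $d(x,Z(F_0))\le\|L_x(Z)\|$.*
2. *For each $k$-dimensional $F\subseteq V$, there are a chart and a map $Z$ with $\|L_x(Z)\|\le d(x,F)/(1-\epsilon)$ for all $x\in\mathbb R^d$.*

*Proof.* Part (1) is immediate. By rounding orthonormal bases to a grid, we get a list in which every $F$, with projector $P$, has a chart with $\|P-P_0\|\le\epsilon$. Then $Z=(P_0|_F)^{-1}$ exists and has norm at most $1/(1-\epsilon)$. With $e=x-Px$, we have $L_x(Z)=e-ZP_0e$ and $\|P_0e\|=\|(P_0-P)e\|\le\epsilon\|e\|$. This gives (2). $\square$

Below we assume $\epsilon\le1/10$ and prove factors $1+O(\epsilon)$. Rescaling $\epsilon$ gives the stated results.

### 3.1 Existence

*Proof of Theorem 4.* Let $r$ be the largest value of $\mathrm{rad}_2(S)$ over subsets of size at most $s=O((d^2/\eta)\log(2/\eta))$, with $\eta$ chosen below. A cylinder is defined by a quadratic inequality. So complements of unions of two cylinders have VC dimension $O(d^2)$.

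Take any distribution on $X$, and a set of $s$ points meeting every such complement of measure greater than $\eta$. Two cylinders of radius $r$ cover this set, so they miss measure at most $\eta$. There are only finitely many subsets of $X$ that a pair can cover. By the minimax theorem, there is a finite multiset of pairs of cylinders of radius $r$ such that each $x\in X$ is missed by at most an $\eta$ fraction of the pairs.

Apply Lemma 10 with $V=\mathbb R^d$, and keep the pairs assigned to the most frequent pair of charts. They form at least a fraction $c'=(\epsilon/2)^{\mathrm{poly}(d)}$. Their parameters $(Z,Z')$ form a set $H\subset\mathbb R^D$ with $D=2kd$.

Apply Theorem 9 with the rule that returns its input. Let $c$ be the fraction in its part (2), and set $\eta=\delta cc'$. Every $x\in X$ then satisfies the hypothesis of part (3) with $\tau=r/(1-\epsilon)$. By Lemma 10(1), the point $z$ gives two subspaces that cover $X$ with radius $(1+\epsilon)r/(1-\epsilon)$. $\square$

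### 3.2 Efficient algorithm

We turn to Theorem 3. Let $f_i(h)=\min\{\|L_i(h)\|^2,\|L_i'(h)\|^2\}$ and $\mathrm{OPT}=\min_h\sum_if_i(h)$. The minimum is attained, since it is the best of finitely many least-squares problems.

**Lemma 11.** *Given a positive probability vector $w$ on $\{1,\dots,n\}$ and $\eta\le1/2$, one can find $h$ and a set $O$ of outliers such that, with probability at least $1-\eta$,*
$$w(O)\le\eta,\qquad\sum_{i\notin O}f_i(h)\le(1+\epsilon)\mathrm{OPT}.$$
*The time is $n\,\mathrm{poly}(D)+(D/(\epsilon\eta))^{b}$, for an integer $b=O(D^2)$.*

*Proof.* Let $X_h(i)=f_i(h)/w_i$, so that $\mathsf E_{i\sim w}X_h=\sum_if_i(h)$. The sets $\{i:X_h(i)\le t\}$ have VC dimension $O(D^2)$. Let $\xi=1/\lceil4/(\epsilon\eta)\rceil$. Draw $s=\mathrm{poly}(D/(\epsilon\eta))$ indices from $w$, with $\xi s$ an integer. With probability at least $1-\eta$, the true and empirical distribution functions of every $X_h$ differ by at most $\xi$. Denote the corresponding quantile functions by $Q_h$ and $\hat Q_h$.

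Choose $h$ to minimize the sum of the $(1-\xi)s$ smallest sampled values. If $h^*$ is an optimal solution, then
$$\int_0^{1-2\xi}Q_h\le\int_0^{1-\xi}\hat Q_h\le\int_0^{1-\xi}\hat Q_{h^*}\le\int_0^1Q_{h^*}=\mathrm{OPT}.$$
Let $t=Q_h(1-\eta)$ and $O=\{i:X_h(i)>t\}$. Then $w(O)\le\eta$ and $(\eta-2\xi)t\le\mathrm{OPT}$. Hence
$$\sum_{i\notin O}f_i(h)\le\int_0^1\min\{Q_h,t\}\le\mathrm{OPT}+2\xi t\le(1+\epsilon)\mathrm{OPT}.$$

To compute $h$, consider for each sampled index the three quantities
$$\|L_i(h)\|^2-w_it',\qquad \|L'_i(h)\|^2-w_it',\qquad \|L_i(h)\|^2-\|L'_i(h)\|^2 .$$
They are affine in a threshold $t'$ and the $O(D^2)$ monomials of $h$. So we can list $s^{O(D^2)}$ sign patterns that include all those that occur. Breaking ties by index, a pattern determines the retained samples and the residual each one uses. Solve the resulting least-squares problems and keep the best solution. Finally, $t$ is found by weighted selection in linear time. $\square$

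The parameter $T$ and the refinement rule in the algorithm are specified in the proof.

> **Linear-Time Regression with Two Residuals**
>
> Input: affine maps $L_i,L_i'$ for $i\le n$, and $\epsilon$.
> Output: a point $z\in\mathbb R^D$.
>
> 1. Let $B=\lceil(2n)^{1/b}\rceil$ and $\eta=1/(2BT)$. Give every index weight $1$.
> 2. Repeat $T$ times: apply Lemma 11 to the normalized weights, obtaining $h$ and $O_h$, and multiply the weights in $O_h$ by $B$.
> 3. Apply Theorem 9, with accuracy parameter $1$, to the set $H$ of these $T$ solutions. Output $z$.

*Proof of Theorem 3.* With probability at least $1-T\eta\ge3/4$, every call in Step 2 succeeds. Assume this. The total weight is then at most $n(1+B\eta)^T<2n\le B^b$. So each index is an outlier fewer than $b$ times.

Put $C=(1+\epsilon)\mathrm{OPT}$. Let $e_i(h)=f_i(h)$ if $i\notin O_h$, and $e_i(h)=0$ otherwise. Let $U_i(W)$ be the average of $e_i$ over a window $W$. Then
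$$\sum_iU_i(W)\le C\quad\text{for every window }W.\tag{2}$$

*The refinement rule.* Given the test windows $\mathcal W$ produced so far, define
$$R_i^2=\frac8\delta\sum_{W\in\mathcal W}U_i(W).$$
By (2), $\sum_iR_i^2\le\Gamma C$ for a fixed $\Gamma=\mathrm{poly}(D)$. Set
$$\sigma=\frac\epsilon\Gamma,\qquad c_2=\frac12\Big(\frac{\sigma}{3(D+1)^2}\Big)^{D+1},\qquad\rho=\epsilon\delta c_2,\qquad\xi=\frac{\epsilon\rho}\Gamma .$$

Regard the $2n$ maps as items, with $L_i$ and $L_i'$ each of weight $R_i^2$. Let $I(h)$ be the set of items whose norm at $h$ is at most the corresponding $R_i$. These sets have VC dimension $O(D^2)$.

By the packing bound and greedy clustering, the current window has a subwindow $G$, containing a $\xi^{O(D^2)}$ fraction of it, with the following property. For some $h_0$, every $I(h)$ with $h\in G$ differs from $I(h_0)$ in at most a $\xi$ fraction of the total weight. (If all weights vanish, take the whole window.) The rule returns $\mathrm{shrink}_\sigma(\mathrm{peel}(G))$, which contains at least a $c_2$ fraction of $G$.

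With this rule, all windows in Theorem 9 contain at least a fraction $c=(\epsilon/2)^{\mathrm{poly}(D)}$ of $H$, and $c$ does not depend on $T$. Take $T=\lceil2b/(\epsilon\delta c)\rceil$. Then each index is an outlier for at most an $\epsilon\delta/2$ fraction of any of these windows.

*Correctness.* From now on $R_i$, $G$ and $h_0$ refer to the last call of the rule. By Markov's inequality, $e_i\le R_i^2/4$ on at least a $1-\delta/2$ fraction of each test window. So $f_i\le R_i^2/4$ on at least a $1-\delta$ fraction. Theorem 9(3) gives
$$f_i(z)\le R_i^2\quad\text{for all }i.\tag{3}$$

We sharpen this for most indices. Call an item *unsteady* if its membership in $I(h)$ differs from its membership in $I(h_0)$ for more than a $\rho$ fraction of $h\in G$. The unsteady items have total weight at most $(\xi/\rho)\cdot2\Gamma C=2\epsilon C$. By (3), indices with an unsteady item contribute at most $2\epsilon C$ to the cost of $z$.

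Now suppose both items of $i$ are steady, and let $L$ be either one.

- If $L\in I(h_0)$, then $\|L\|\le R_i$ on at least a $1-\rho$ fraction of $G$. By Lemma 7, $L$ varies by at most $\sigma R_i$ on $H^*$. Since $z\in[H^*]$, every $h\in H^*$ satisfies $\|L(h)\|\ge\|L(z)\|-2\sigma R_i$.
- If $L\notin I(h_0)$, then $\|L(h)\|>R_i\ge\sqrt{f_i(z)}$ on all but a $\rho/c_2\le\epsilon$ fraction of $H^*$.

So for at least a $1-3\epsilon$ fraction of $h\in H^*$, the index $i$ is not an outlier and $\sqrt{f_i(h)}\ge\sqrt{f_i(z)}-2\sigma R_i$. By (3), these $h$ satisfy $e_i(h)\ge f_i(z)-4\sigma R_i^2$. Therefore
$$f_i(z)\le\frac{U_i(H^*)}{1-3\epsilon}+4\sigma R_i^2 .$$
Summing over all indices and using (2),
$$\sum_if_i(z)\le\frac C{1-3\epsilon}+4\epsilon C+2\epsilon C=(1+O(\epsilon))\mathrm{OPT}.$$

*Running time.* We have $T=(2/\epsilon)^{\mathrm{poly}(D)}$ and $B^b\le2^{b+1}n$. So each call in Step 2 takes time $(2/\epsilon)^{\mathrm{poly}(D)}n$. Each call of the refinement rule takes time $nT^2\,\mathrm{poly}(D)+T^{O(D)}\mathrm{poly}(D/\epsilon)$. The rest of Step 3 takes expected time $(2/\epsilon)^{\mathrm{poly}(D)}$. $\square$

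### 3.3 From regression to subspaces

It remains to remove the dependence on $d$. The reduction follows the idea of [10], with Theorem 1 in place of the singular value decomposition.

*Proof of Theorem 2.* Let $\kappa=2k$, $K=\kappa+\lceil\kappa/\epsilon\rceil$, and $t_q=\|A-A_q\|_F^2$. Let $V$ be the span of the rows picked by Theorem 1, and let $V_0\subseteq V$ be the subspace it promises. (If $K\ge\min\{n,d\}$, take both to be the row space.)

Let $Y$ be the matrix of nearest points on an optimal pair of subspaces. It has rank at most $\kappa$, so $t_\kappa\le\mathrm{OPT}$. The matrix $\pi_{V_0}(A)+\pi_{V_0^\perp}(Y)$ has rank at most $K+\kappa$. Hence
$$\mathrm{OPT}=\|\pi_{V_0}(A-Y)\|_F^2+\|\pi_{V_0^\perp}(A-Y)\|_F^2\ge\|\pi_{V_0}(A-Y)\|_F^2+t_{K+\kappa}.$$
The projection of the optimal pair onto $V_0$ therefore has cost at most
$$\|\pi_{V_0}(A-Y)\|_F^2+(1+\epsilon)t_K\le\mathrm{OPT}+\epsilon t_K+(t_K-t_{K+\kappa})\le(1+2\epsilon)\mathrm{OPT}.$$
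The last step uses $t_K-t_{K+\kappa}\le\kappa\,t_\kappa/(K-\kappa+1)$, which holds because singular values are nonincreasing.

Thus $V$, of dimension $\mathrm{poly}(k/\epsilon)$, contains a near-optimal pair. If $\dim V\le k$, output $V$. Otherwise, represent each row by its coordinates in $V$ and its distance from $V$. This takes time $(M+n+d)\,\mathrm{poly}(k/\epsilon)$.

For each pair of charts from Lemma 10, apply Theorem 3 with parameter $h=(Z,Z')$ and $D=2k\dim V$. Return the best pair of subspaces found. By Lemma 10, it has cost $(1+O(\epsilon))\mathrm{OPT}$ whenever Theorem 1 and the run for the correct pair of charts both succeed. This has probability at least $9/16$, and two independent repetitions raise it above $3/4$.

For affine subspaces, let $R=\max_i\|a_i\|$, which we may assume is positive, and let $\Lambda=5\sqrt nR/\epsilon$. Solve the linear problem in dimension $k+1$ for the points $(a_i,\Lambda)$. Its optimum is at most the affine optimum, which is at most $nR^2$.

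Any returned subspace $E$ that serves a point passes within $\sqrt{2n}R$ of it. So $F=\{x:(x,\Lambda)\in E\}$ is an affine subspace of dimension at most $k$, whose point $p$ of least norm satisfies $\|p\|\le\epsilon\Lambda$. If $e$ is the displacement of $a_i$ from $F$, then
$$d((a_i,\Lambda),E)^2=\|e\|^2-\frac{(e\cdot p)^2}{\|p\|^2+\Lambda^2}\ge\frac{\|e\|^2}{1+\epsilon^2}.$$
So passing from $E$ to $F$ loses a factor of at most $1+\epsilon^2$. $\square$

## 4 Lower bounds for projective clustering

In this section inputs are integral and running times count bit operations. We use ETH in the following form [14]: for some $c>0$, satisfiability of 3-CNF formulas with $v$ clauses cannot be decided in time $O(2^{cv})$. For randomized algorithms we assume its randomized version.

A *system* has $j\ge2$ blocks $t_1,\dots,t_j\in\mathbb R^w$ of variables. Each clause is a disjunction of conditions $|\ell(t_c)|\le1$, at most one per block, where $\ell$ is affine with integer coefficients. The system is *$g$-satisfiable* if all clauses can be satisfied after the bound $1$ is replaced by $g$.

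**Proposition 12.** *Given a system and an integer $g\ge1$, one can construct in polynomial time a set of integer points in $\mathbb R^{j(w+1)}$. It consists of $\mathrm{poly}(jw)$ auxiliary points and $jw+1$ points per clause, and has the following properties.*

1. *If $t\in[0,1]^{jw}$ satisfies some of the clauses, then $j$ linear hyperplanes cover the auxiliary points and the points of those clauses with radius $1$.*
2. *If $j$ linear hyperplanes cover all the points with radius $g$, then the system is $8g$-satisfiable.*

*Proof.* We use a consequence of Lagrange interpolation. A polynomial of degree less than $e$, bounded by $1$ at $e$ distinct integers in $[1,U]$, has a coefficient vector of norm at most $e(U+1)^e$.

Divide the coordinates into $j$ blocks of size $w+1$, and let $\lambda=8gw$. Add the unit clauses $|t_{c,l}|\le1$, counting their points as auxiliary. For each clause and each $u=1,\dots,jw+1$, create a point as follows. If the clause has a condition on block $c$ with $\ell(t_c)=\alpha_0+\alpha\cdot t_c$, then block $c$ of the point is $(\alpha_0,\lambda\alpha)$. Otherwise it is the *filler* $\Lambda(1,u,\dots,u^w)$.

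Choose $\Lambda$ so that any vector of norm at least $1/2$ has inner product of absolute value at most $2g$ with at most $w$ fillers. Let $R\ge1$ bound the norms of the points created so far.

Let $e=(j-1)(w+1)$. For each block $c$, add $je$ auxiliary points that vanish on block $c$ and equal $\Lambda'(1,u,\dots,u^{e-1})$ elsewhere, for $u=1,\dots,je$. Choose $\Lambda'$ so that a hyperplane within $g$ of $e$ of them has a unit normal whose part outside block $c$ has norm at most $1/(2R)$. By the interpolation bound, $\Lambda$ and $\Lambda'$ can be integers of polynomial bit length.

For (1), give hyperplane $c$ the normal $(1,t_c/\lambda)$, supported on block $c$.

For (2), pigeonholing shows that each block has a hyperplane whose unit normal is concentrated on it as above. Different blocks have different hyperplanes, so this accounts for all $j$. Let $\nu_c$ be the part of that normal in block $c$. Then $\|\nu_c\|\ge1/2$. Every clause point has a block $c$ whose inner product with $\nu_c$ is at most $2g$ in absolute value.

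For some $u$, no filler has this property. So every clause has a condition with $|\nu_c\cdot(\alpha_0,\lambda\alpha)|\le2g$. The unit clauses give $|\nu_{c,l}|\le1/(4w)$ for $l\ge1$, and hence $|\nu_{c,0}|\ge1/4$. The assignment $t_{c,l}=\lambda\nu_{c,l}/\nu_{c,0}$ satisfies every clause with bound $8g$. $\square$

We will build systems from discrete ones. A *laminar variable* has a finite domain $\Omega$ and a family of allowed subsets, any two of which are nested or disjoint. A *laminar system* has blocks of such variables. Its clauses are disjunctions of conditions $[x\in E]$ with $E$ allowed, again at most one per block.

**Lemma 13.** *Given $g$, a laminar system can be converted in polynomial time, clause by clause, to a system with the same block sizes. Every assignment yields one in $[0,1]^{jw}$ that satisfies at least the same clauses. If the new system is $8g$-satisfiable, the laminar system is satisfiable.*

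*Proof.* Delete conditions with $E=\emptyset$. For each variable, add $\Omega$ and the singletons to its family, and view the family as a tree. Let $N=|\Omega|$. Label the root $(m,\rho)=(0,1)$. Label the children of a node $(m,\rho)$ by $(m+i\rho/N,\ \rho/(32gN))$, for $i=0,1,\dots$.

Replace $[x\in E]$ by $|t-m_E|/\rho_E\le1$, which has integer coefficients. The labels $m$ of the descendants of $E$ lie in $[m_E,m_E+\rho_E]$. So the value $\omega$ can be represented by $m_{\{\omega\}}$.

Disjoint sets satisfy $|m_E-m_{E'}|>8g(\rho_E+\rho_{E'})$. Hence the conditions that a real $t$ satisfies with bound $8g$ form a chain, and they have a common element. $\square$

The next construction lets a few blocks encode a long string. It is used to compress satisfiability, in the spirit of [6].

**Proposition 14.** *Let $r\ge0$, $w\ge2$ and $N=2^{w^r}$. There is a laminar system with $4r+1$ blocks of at most $w$ variables, and domains of size at most $N$. It consists of a set $\mathcal K$ of at most $N^3$ clauses and clauses $\mathcal D_1,\dots,\mathcal D_N$, such that:*

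1. *for each $a$, some assignment $s_a$ satisfies $\mathcal K$ and all $\mathcal D_b$ with $b\ne a$;*
2. *every assignment satisfying $\mathcal K$ violates some $\mathcal D_a$.*

*Proof.* For $r=0$, take one variable $x\in\{1,2\}$, with $\mathcal K=\emptyset$ and $\mathcal D_a=[x\ne a]$.

Given the system for $r$, we build one indexed by the strings in $\{1,\dots,N\}^w$. Replace each old domain $\Omega$ by $\Omega^w$. Allow the sets that fix the first $l-1$ coordinates and restrict coordinate $l$ to an old allowed set. This family is laminar.

For $1\le l<w$, add variables $x_l,y_l$ that range over strings of length $l$, ordered lexicographically. Allow singletons for both, initial segments for $x_l$, and final segments for $y_l$. Place these variables in four new blocks, according to their letter and the parity of $l$.

Let $\mathcal C$ be an old clause and $q$ a string of length $l-1$, where $1\le l\le w$. Define $\mathcal C^q$ as follows. Apply each condition of $\mathcal C$ to coordinate $l$ of its variable, and require within that condition that the earlier coordinates agree with $s_{q_1},\dots,s_{q_{l-1}}$. If $l>1$, add the disjuncts $[x_{l-1}<q]$ and $[y_{l-1}>q]$.

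The new $\mathcal K$ consists of all $\mathcal C^q$ with $\mathcal C\in\mathcal K$, together with
$$\mathcal D_a^q\vee[x_l=qa],\qquad\mathcal D_a^q\vee[y_l=qa]\qquad(l<w).$$
For $l=w$, put $\mathcal D_{qa}=\mathcal D_a^q$. Every clause uses each block at most once. The new $\mathcal K$ has at most $2N^{w-1}(N^3+2N)\le N^{3w}$ clauses.

For (1), given a string $a_1\cdots a_w$, use $s_{a_l}$ in coordinate $l$ and set $x_l=y_l=a_1\cdots a_l$. If $q$ is not a prefix of the string, its clauses are satisfied by $x_{l-1}$ or $y_{l-1}$. If $q$ is a prefix, its clauses other than $\mathcal D_{a_1\cdots a_w}$ are satisfied by the old property (1) or by the values of $x_l,y_l$.

For (2), start with the empty string $q$. Suppose that $q$ has length $l-1$ and, if $l>1$, that $x_{l-1}=y_{l-1}=q$. The clauses $\mathcal C^q$ force the $l$-th coordinates to satisfy the old $\mathcal K$. These coordinates therefore violate some $\mathcal D_a$, so $\mathcal D_a^q$ is false. If $l<w$, this forces $x_l=y_l=qa$, and we continue. If $l=w$, the clause $\mathcal D_{qa}$ is violated. $\square$

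**Theorem 15.** *Let $r\ge1$ be an integer.*

1. *For integers $w\ge2$ and $g\ge1$, put $j=4r+1$, $d=j(w+1)$ and $k=d-1$. Some finite $X\subset\mathbb R^d$ has $\mathrm{rad}_j(X)>g$, although $\mathrm{rad}_j(S)\le1$ for every $S\subseteq X$ with $|S|<2^{w^r}$.*
2. *Under ETH, the optimal cost of projective clustering cannot be approximated within a factor $2^n$ in time $f(k)$ times a polynomial in the input length, either for $j=2$ and $f(k)=2^{o(k)}$, or for $j=8r+2$ and $f(k)=2^{o(k^r)}$.*

*Proof.* For (1), apply Lemma 13 and Proposition 12 to the unsatisfiable system $\mathcal K\cup\{\mathcal D_1,\dots,\mathcal D_N\}$. A set of fewer than $N$ points omits all the points created for some $\mathcal D_a$, and so is covered using $s_a$.

For (2), the number $n$ of points in Proposition 12 does not depend on $g$, so we may take $g=n2^n$. A system satisfiable in $[0,1]^{jw}$ has cost at most $n$. A system that is not $8g$-satisfiable has cost greater than $g^2$. An approximation algorithm distinguishes these cases.

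For $j=2$, we reduce from positive 1-in-3 satisfiability with $w$ variables. The standard reduction from 3-CNF to this problem has linear size. Write $[e=0]$ for the condition $|100ge|\le1$. Use blocks $x,y\in\mathbb R^w$ and the clauses
$$[x_i=0]\vee[y_i=1],\qquad[x_i=1]\vee[y_i=0],$$
together with $[x_a+x_b+x_c=1]$ for each triple. A Boolean solution satisfies them with $y=x$. Conversely, if they hold with bound $8g$, each $x_i$ is within $0.08$ of $0$ or $1$, and rounding gives a Boolean solution. Here $k=2w+1$, which proves the claim.

For $j=8r+2$, take a 3-CNF formula with $v$ clauses, and split it into $q$ groups of nearly equal size, where $q$ is a large constant. Choose $w$ with $w^r=O(v/q)$ so that each group involves at most $w^r$ variables. For each group, take a left copy and a right copy of the variables and clauses $\mathcal K$ of Proposition 14. Interpret the indices of each copy as truth assignments to the variables of its group. The left copies share $4r+1$ blocks of size $qw$, and the right copies share another $4r+1$.

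For every left copy and every right copy, add $\mathcal D_a\vee\mathcal D_b$ whenever $a$ fails to satisfy its group, or $a$ and $b$ disagree on a common variable. By Proposition 14, this system is satisfiable exactly when the formula is.

The resulting instance has length $2^{O(v/q)}$, with a constant independent of $q$. For fixed $q$ we have $k^r=O(v)$. The assumed algorithm would therefore decide the formula in time $2^{o(v)+O(v/q)}$. For large $q$ this contradicts ETH. $\square$

## 5 Discussion

Is there an algorithm with dependence $2^{\mathrm{poly}(k/\epsilon)}$ for every fixed $j$? By Theorem 15, under ETH the degree of the polynomial would have to grow at least linearly with $j$. We do not settle this even for $j=3$. Proposition 8 uses the fact that when one of two slabs is nearly empty in a window, the other is nearly full. Among three slabs, each may be absent in a different set of rounds, and then none need be persistent.

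The polynomials in our exponents are large, and we have not tried to reduce them. Can two subspaces be fitted within a constant factor in time $2^{O(k\log k)}nd$? Can the size of the witness in Theorem 4 be made $2^{\mathrm{poly}(k/\epsilon)}$, independent of $d$?

## References

[1] P. K. Agarwal, S. Har-Peled, H. Yu. "Robust shape fitting via peeling and grating coresets." Discrete and Computational Geometry, 2008.

[2] S. Assadi, N. Karpov, Q. Zhang. "Distributed and streaming linear programming in low dimensions." Proceedings of PODS, 2019.

[3] M. Bentert et al. "Line cover and related problems." Proceedings of STACS, 2026. arXiv:2512.17268.

[4] A. Chernikov, A. Mennen. "Combinatorial properties of nonarchimedean convex sets." Pacific Journal of Mathematics, 2023.

[5] K. L. Clarkson. "Las Vegas algorithms for linear and integer programming when the dimension is small." Journal of the ACM, 1995.

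[6] M. Cygan, M. Pilipczuk, M. Pilipczuk. "Known algorithms for edge clique cover are probably optimal." SIAM Journal on Computing, 2016.

[7] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. "Matrix approximation and projective clustering via volume sampling." Proceedings of SODA, 2006.

[8] A. Deshpande, S. Vempala. "Adaptive sampling and fast low-rank matrix approximation." Electronic Colloquium on Computational Complexity, Report No. 42, 2006.

[9] M. Edwards, K. Varadarajan. "No coreset, no cry: II." Proceedings of FSTTCS, 2005.

[10] D. Feldman, M. Schmidt, C. Sohler. "Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering." SIAM Journal on Computing, 2020. arXiv:1807.04518.

[11] S. Har-Peled. "No coreset, no cry." Proceedings of FSTTCS, 2004.

[12] D. Haussler. "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension." Journal of Combinatorial Theory, Series A, 1995.

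[13] D. Haussler, E. Welzl. "ε-nets and simplex range queries." Discrete and Computational Geometry, 1987.

[14] R. Impagliazzo, R. Paturi, F. Zane. "Which problems have strongly exponential complexity?" Journal of Computer and System Sciences, 2001.

[15] A. Kumar, Y. Sabharwal, S. Sen. "Linear-time approximation schemes for clustering problems in any dimensions." Journal of the ACM, 2010.

[16] Y. Li, P. M. Long, A. Srinivasan. "Improved bounds on the sample complexity of learning." Journal of Computer and System Sciences, 2001.

[17] M. Tukan, X. Wu, S. Zhou, V. Braverman, D. Feldman. "New coresets for projective clustering and applications." Proceedings of AISTATS, 2022. arXiv:2203.04370.

[18] K. Varadarajan, X. Xiao. "A near-linear algorithm for projective clustering integer points." Proceedings of SODA, 2012.
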